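# A short proof of exact recovery for compressive tensor principal component pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Yue, Wang and Lin showed that a convex program based on the t-SVD separates a nonzero incoherent tensor of low tubal rank from a randomly supported sparse tensor, given the projection of their sum onto a uniformly random subspace of sufficient dimension. Their proof imports a dual certificate for the fully observed problem and upgrades it by a golfing scheme. We give a short, self-contained proof that uses no certificate. One symmetrization and contraction step treats the support and the measurements together, and union bounds finish the argument. Under the same incoherence conditions, the proof saves a logarithmic factor in both the rank bound and the number of measurements, and it allows arbitrary signs on the random support.

## 1. Introduction

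Multidimensional data can often be modelled as a low-rank part plus a sparse part. For a fully observed matrix, Candès, Li, Ma and Wright [2] proved that Principal Component Pursuit (PCP) separates the two parts, provided that the first is incoherent and of small rank and the second has a sparse random support. Their result was extended to compressive measurements in [3], and to third order tensors in [4] through the tensor singular value decomposition (t-SVD).

Sun, Yue, Wang and Lin [1] combined the two extensions. Let $\mathcal L_0,\mathcal S_0\in\mathbb R^{n_1\times n_2\times n_3}$, and let $\mathcal P_Q$ be the orthogonal projection onto a subspace $Q$. Tensor Compressive Principal Component Pursuit (TCPCP) is the program

$$\min_{\mathcal L,\mathcal S}\ \|\mathcal L\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad \mathcal P_Q(\mathcal L+\mathcal S)=\mathcal P_Q(\mathcal L_0+\mathcal S_0).\tag{1}$$

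Theorem 3.1 of [1] gives conditions under which $(\mathcal L_0,\mathcal S_0)$ is its unique solution.

We prove that theorem by bounding the increase of the objective directly. The support and the measurements both enter this bound through absolute values of independent random linear forms, whose means are explicit. To control the fluctuation, we may insert random signs and then erase the absolute values. This leaves a single linear functional, which is bounded by standard norms of two tensors with independent entries.

### A. Related Work

*1) Proofs by dual certificates*

The earlier proofs known to us are the one in [1] and, for matrices, the one in [3] on which it is modelled. They have three stages:

- A certificate for the fully observed problem is taken from [2] or [4], with its estimates tightened. Its construction needs matrix concentration inequalities, Gross's golfing scheme [5] and a Neumann series.
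- A second golfing scheme moves the certificate into $Q$.
- Bounds on angles between subspaces turn the resulting inexact certificate into an exact one.

None of these stages occurs below, and we use no recovery result from these papers.

*2) Proofs by Gaussian geometry*

Short arguments are known for recovering a single structured signal from Gaussian measurements [6], [7]. Sharp results for several components are available when the components are randomly rotated [8], which is not the case in (1). Section 3 of [3] discusses the obstacles to applying [6] or [7] to the low-rank plus sparse problem.

*3) Random sums of absolute values*

Our probabilistic tools are classical. Lemma 4.2 combines symmetrization in probability [9, Section 2.3] with a special case of the contraction principle [10, Theorem 4.12]. The idea of applying contraction to a sampled $\ell_1$ norm, and then bounding a projected sign vector in $\ell_\infty$, comes from Talagrand [11]; see also Cohen and Peng [12]. Plan and Vershynin [13] used symmetrization and contraction for the $\ell_1$ norm of Gaussian measurements.

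In work on nonconvex robust PCA, Gong, Lai and Ma [14] study the Bernoulli part of our random process, restricted to the tangent space. They use generic chaining, and for $n\times n$ matrices they require corruption probability $O(1/\log n)$ and rank $O(\sqrt{n/\mu}/\log n)$.

Our contribution is the norm (6) on pairs of perturbations, together with the observation that in this norm one comparison proves the entire recovery theorem.

### B. Organization of the Paper

Section 2 fixes notation, Section 3 states the theorem, and Section 4 proves it. Section 5 concludes. The appendices prove the three standard lemmas that we use.

## 2. Notations and Preliminaries

Script letters denote real tensors, of size $n_1\times n_2\times n_3$ unless stated otherwise. We assume $n_1\ge n_2$ and $n_1n_3\ge2$, and write

$$N=n_1n_3,\qquad D=n_1n_2n_3\le N^2,\qquad \lambda=1/\sqrt N.$$

Logarithms are natural. The inner product and the norms $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ are entrywise. For a position $a=(i,j,k)$, the corresponding standard basis tensor is $\mathfrak e_a$. The $n\times1\times n_3$ tensor whose only nonzero entry is a $1$ at $(i,1,1)$ is $\mathring{\mathfrak e}_i$.

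The discrete Fourier transform of $\mathcal X$ along its third dimension has frontal slices

$$\bar X^{(k)}=\sum_{l=1}^{n_3}\omega^{(k-1)(l-1)}\mathcal X(:,:,l),\qquad \omega=e^{-2\pi\mathrm i/n_3}.$$

The t-product $\mathcal X*\mathcal Y$, the transpose $\mathcal X^*$ and the identity $\mathcal I$ have Fourier slices $\bar X^{(k)}\bar Y^{(k)}$, $(\bar X^{(k)})^*$ and $I$. Parseval's identity reads $\langle\mathcal X,\mathcal Y\rangle=n_3^{-1}\sum_k\langle\bar X^{(k)},\bar Y^{(k)}\rangle$.

**Definition 2.1.** *(Rank and norms)* The tubal rank of $\mathcal X$ is $\max_k\operatorname{rank}\bar X^{(k)}$. Its spectral and nuclear norms are

$$\|\mathcal X\|=\max_k\|\bar X^{(k)}\|,\qquad \|\mathcal X\|_*=\frac1{n_3}\sum_k\|\bar X^{(k)}\|_*.$$

Matrix duality in each slice gives $|\langle\mathcal X,\mathcal Y\rangle|\le\|\mathcal X\|\,\|\mathcal Y\|_*$.

A tensor $\mathcal L_0$ of tubal rank $r$ has a skinny t-SVD $\mathcal L_0=\mathcal U*\mathcal C*\mathcal V^*$, obtained from matrix SVDs of its Fourier slices [4]. Here $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ satisfy $\mathcal U^**\mathcal U=\mathcal V^**\mathcal V=\mathcal I$, and each $\bar C^{(k)}$ is diagonal and nonnegative. Put $\mathcal E=\mathcal U*\mathcal V^*$.

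**Definition 2.2.** *(Incoherence, as in [1], [4])* The tensor $\mathcal L_0$ is $\mu$-incoherent if

$$\max_i\|\mathcal U^**\mathring{\mathfrak e}_i\|_F^2\le\frac{\mu r}{n_1n_3},\qquad \max_j\|\mathcal V^**\mathring{\mathfrak e}_j\|_F^2\le\frac{\mu r}{n_2n_3},\qquad \|\mathcal E\|_\infty^2\le\frac{\mu r}{n_1n_2n_3^2}.\tag{2}$$

We abbreviate $\theta=\mu r/(n_2n_3)$ and use the complementary orthogonal projections

$$\mathcal P_{T^\perp}\mathcal X=(\mathcal I-\mathcal U*\mathcal U^*)*\mathcal X*(\mathcal I-\mathcal V*\mathcal V^*),\qquad \mathcal P_T\mathcal X=\mathcal X-\mathcal P_{T^\perp}\mathcal X.$$

The following routine facts are checked in Appendix A.

**Lemma 2.1.** *Let $\mathcal L_0\ne0$ be $\mu$-incoherent with tubal rank $r$. For every tensor $\mathcal X$ and position $a$:*

*(a)* $\|\mathcal L_0+\mathcal X\|_*\ge\|\mathcal L_0\|_*+\langle\mathcal E,\mathcal X\rangle+\|\mathcal P_{T^\perp}\mathcal X\|_*$;

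*(b)* $\|\mathcal P_T\mathcal X\|_F\le\sqrt{2r}\,\|\mathcal X\|$ *and* $\|\mathcal P_T\mathfrak e_a\|_F\le\sqrt{2\theta}$;

*(c)* $\|\mathcal E\|_F=\sqrt r$, $\ \|\mathcal E\|_\infty\le\lambda\sqrt\theta$, *and* $n_1\ge1/\theta$.

## 3. Main Result

**Theorem 3.1.** *There are positive numerical constants $c_r,c_s,C_{\rm meas}$ with the following property. Let $\mathcal L_0\neq0$ be a fixed $\mu$-incoherent tensor of tubal rank*

$$r\le\frac{c_r\,n_2n_3}{\mu\log(n_1n_3)}.\tag{3}$$

*Let $\Omega$ contain each position independently with probability $\rho\le c_s$. Let $Q$ be a Haar distributed subspace of $\mathbb R^{n_1\times n_2\times n_3}$, independent of $\Omega$, of dimension*

$$m\ge C_{\rm meas}\,(\rho n_1n_2n_3+n_1n_3r)\log(n_1n_3).\tag{4}$$

*Then, with probability at least $1-12(n_1n_3)^{-9}$, the following holds for every $\mathcal S_0$ supported in $\Omega$: the pair $(\mathcal L_0,\mathcal S_0)$ is the unique solution of (1) with $\lambda=1/\sqrt{n_1n_3}$.*

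Theorem 3.1 of [1] assumes $n_1=n_2$ and random signs on $\Omega$, and has $\log^2(n_1n_3)$ in both (3) and (4). Since $\log N\ge\log2$, it follows from the theorem above after changing $c_r$ and $C_{\rm meas}$ by a factor $\log 2$.

The assumption $\mathcal L_0\ne0$ is explicit in [3] and is used implicitly in [1, (35)]. It cannot be dropped. If $r=0$, $n_1=n_2=n$, $n_3=1$ and $\rho=n^{-3}$, then either version of (4) allows $m=1$ for large $n$. With probability about $1/n$ the support is a single uniformly random position, while a single measurement can recover an entry only where the measurement tensor has its largest modulus.

## 4. Proof of the Main Result

Put $d=\rho D+Nr$. We make no attempt to optimize constants, and take

$$c_r=\frac1{400},\qquad c_s=e^{-224^2},\qquad C_{\rm meas}=10^8.$$

Condition (3) says that $\theta\log N\le1/400$. Together with $N\ge2$ and $n_1\ge1/\theta$, this gives

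$$\theta\le\frac1{256},\qquad 1\le\log N\le n_1.\tag{5}$$

### A. A Norm on Perturbations

Write $h=(\mathcal A,\mathcal B)$ for a perturbation of $(\mathcal L_0,\mathcal S_0)$. Set $\kappa=48\lambda\sqrt d\ge48\sqrt r$, and define

$$\nu(h)=\|\mathcal P_{T^\perp}\mathcal A\|_*+\lambda\|\mathcal B\|_1+\kappa\|\mathcal A+\mathcal B\|_F.\tag{6}$$

The last two terms vanish together only when $h=0$, so $\nu$ is a norm. It depends on neither $\Omega$ nor $Q$.

**Lemma 4.1.** *For every tensor $\mathcal X$ and every $h=(\mathcal A,\mathcal B)$,*

$$|\langle\mathcal X,\mathcal A\rangle|\le\nu(h)\max\Big\{\frac{\|\mathcal X\|_F}{\kappa},\ \frac{\|\mathcal X\|_\infty}{\lambda}\Big\},\tag{7}$$

$$|\langle\mathcal X,\mathcal B\rangle|\le\nu(h)\max\Big\{\frac{\|\mathcal X\|_F}{\kappa},\ \frac{\|\mathcal P_T\mathcal X\|_\infty}{\lambda},\ \|\mathcal X\|\Big\},\tag{8}$$

$$|\langle\mathcal X,\mathcal A+\mathcal B\rangle|\le\nu(h)\max\Big\{\frac{\|\mathcal P_T\mathcal X\|_F}{\kappa},\ \frac{\|\mathcal P_{T^\perp}\mathcal X\|_\infty}{\lambda},\ \|\mathcal X\|\Big\}.\tag{9}$$

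*Proof.* Apply norm duality to each term on the right of the identities

$$\begin{aligned}
\langle\mathcal X,\mathcal A\rangle&=\langle\mathcal X,\mathcal A+\mathcal B\rangle-\langle\mathcal X,\mathcal B\rangle,\\
\langle\mathcal X,\mathcal B\rangle&=\langle\mathcal P_{T^\perp}\mathcal X,\mathcal A+\mathcal B\rangle+\langle\mathcal P_T\mathcal X,\mathcal B\rangle-\langle\mathcal X,\mathcal P_{T^\perp}\mathcal A\rangle,\\
\langle\mathcal X,\mathcal A+\mathcal B\rangle&=\langle\mathcal P_T\mathcal X,\mathcal A+\mathcal B\rangle+\langle\mathcal P_{T^\perp}\mathcal X,\mathcal B\rangle+\langle\mathcal X,\mathcal P_{T^\perp}\mathcal A\rangle.\qquad\square
\end{aligned}$$

### B. Removing Absolute Values

**Lemma 4.2.** *(Symmetrization and contraction) Let $x_1,\dots,x_M$ be independent square integrable random vectors in a Euclidean space, and let $K$ be a nonempty compact subset of that space. For fixed signs $s_j\in\{\pm1\}$, put $R(h)=\sum_js_j|\langle x_j,h\rangle|$. If $t>0$ and $\operatorname{Var}R(h)\le t^2/2$ for all $h\in K$, then*

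$$\mathbb P\Big[\max_{h\in K}\big(R(h)-\mathbb ER(h)\big)>3t\Big]\le4\,\mathbb P\Big[\max_{h\in K}\sum_j\varepsilon_j\langle x_j,h\rangle>t\Big],$$

*where the $\varepsilon_j$ are independent uniform signs, independent of the $x_j$.*

The proof is in Appendix B.

### C. Norms of Random Tensors

Call a random tensor $\mathcal X$ *$\sigma$-subgaussian* if $\mathbb E\exp\langle\mathcal X,\mathcal Y\rangle\le\exp(\sigma^2\|\mathcal Y\|_F^2/2)$ for every fixed $\mathcal Y$. A standard Gaussian tensor is $1$-subgaussian.

**Lemma 4.3.** *(a) Suppose that the entries of $\mathcal X$ are independent, equal to each of $\pm1$ with probability $\rho/2$, and zero otherwise. If $\rho\le e^{-1/\sigma^2}$, then $\mathcal X$ is $\sigma$-subgaussian.*

*(b) Let $\mathcal X$ be $\sigma$-subgaussian, let $\mathcal P$ be a fixed orthogonal projection, and suppose $\log N\le n_1$. With probability at least $1-N^{-9}$,*

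$$\|\mathcal X\|\le14\sigma\sqrt N\qquad\text{and}\qquad\|\mathcal P\mathcal X\|_\infty\le5\sigma\sqrt{\log N}\,\max_a\|\mathcal P\mathfrak e_a\|_F.$$

The proof is in Appendix C.

### D. Proof of Theorem 3.1

*(i) One random function.* By rotation invariance, we may take $Q$ to be the span of independent standard Gaussian tensors $\mathcal G_1,\dots,\mathcal G_m$, independent of $\Omega$. Let $\delta_a$ be the indicator of $a\in\Omega$. With $\gamma=\kappa\sqrt{\pi/2}\,/m$, define

$$R(h)=2\lambda\sum_a\delta_a|\mathcal B_a|-\gamma\sum_{i=1}^m|\langle\mathcal G_i,\mathcal A+\mathcal B\rangle|.\tag{10}$$

This has the form required in Lemma 4.2, with vectors $(0,2\lambda\delta_a\mathfrak e_a)$ and $(\gamma\mathcal G_i,\gamma\mathcal G_i)$. A standard Gaussian variable has mean absolute value $\sqrt{2/\pi}$, so

$$\mathbb ER(h)=2\rho\lambda\|\mathcal B\|_1-\kappa\|\mathcal A+\mathcal B\|_F.\tag{11}$$

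On the compact set $K=\{h:\nu(h)\le1\}$,

$$\operatorname{Var}R(h)\le4\rho\lambda^2\|\mathcal B\|_F^2+\gamma^2m\|\mathcal A+\mathcal B\|_F^2\le4\rho+\frac\pi{2m}\le\frac1{32}.$$

Lemma 4.2 with $t=1/4$ therefore gives

$$\mathbb P\Big[\max_K(R-\mathbb ER)>\frac34\Big]\le4\,\mathbb P\Big[\max_K\Big(2\lambda\langle\mathcal Z,\mathcal B\rangle+\gamma\sqrt m\,\langle\mathcal G,\mathcal A+\mathcal B\rangle\Big)>\frac14\Big].\tag{12}$$

Here $\mathcal Z=\sum_a\varepsilon_a\delta_a\mathfrak e_a$ is $\frac1{224}$-subgaussian by Lemma 4.3(a), and $\mathcal G=m^{-1/2}\sum_i\varepsilon_i\mathcal G_i$ is standard Gaussian.

*(ii) The Bernoulli term.* We have $\|\mathcal Z\|_F^2=|\Omega|$ and $\mathbb Ee^{|\Omega|}=(1+\rho(e-1))^D\le e^{2\rho D}$. Markov's inequality gives

$$\mathbb P\big[\|\mathcal Z\|_F>3\sqrt d\,\big]\le e^{2\rho D-9d}\le e^{-9N}\le N^{-9}.$$

Combine this with Lemma 4.3(b) for $\mathcal P=\mathcal P_T$ and with Lemma 2.1(b). Outside an event of probability at most $2N^{-9}$,

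$$\frac{\lambda\|\mathcal Z\|_F}\kappa\le\frac3{48},\qquad\|\mathcal P_T\mathcal Z\|_\infty\le\frac5{224}\sqrt{2\theta\log N},\qquad\lambda\|\mathcal Z\|\le\frac{14}{224}.$$

All three numbers are at most $1/16$. By (8), $2\lambda\langle\mathcal Z,\mathcal B\rangle\le1/8$ on $K$.

*(iii) The Gaussian term.* Apply Lemma 4.3(b) with $\mathcal P=\mathcal P_{T^\perp}$, and use Lemma 2.1(b) and $\kappa\ge\sqrt{2r}$. Outside an event of probability at most $N^{-9}$,

$$\frac{\|\mathcal P_T\mathcal G\|_F}\kappa\le\|\mathcal G\|\le14\sqrt N,\qquad\frac{\|\mathcal P_{T^\perp}\mathcal G\|_\infty}\lambda\le5\sqrt{N\log N}.$$

By (9), (5) and (4), on $K$ we then have

$$\gamma\sqrt m\,\langle\mathcal G,\mathcal A+\mathcal B\rangle\le14\gamma\sqrt{mN\log N}=672\sqrt{\frac{\pi d\log N}{2m}}\le\frac18.$$

Thus the right side of (12) is at most $12N^{-9}$. By homogeneity and (11), with probability at least $1-12N^{-9}$,

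$$R(h)\le2\rho\lambda\|\mathcal B\|_1-\kappa\|\mathcal A+\mathcal B\|_F+\tfrac34\nu(h)\qquad\text{for all }h.\tag{13}$$

*(iv) Optimality.* Assume (13). Let $\mathcal S_0$ be any tensor supported in $\Omega$, and let $(\mathcal L_0+\mathcal A,\mathcal S_0+\mathcal B)$ be feasible for (1). Then $\mathcal A+\mathcal B\perp Q$, so the Gaussian sum in (10) vanishes. The triangle inequality on $\Omega$ gives

$$\lambda\|\mathcal S_0+\mathcal B\|_1-\lambda\|\mathcal S_0\|_1\ge\lambda\sum_{a\notin\Omega}|\mathcal B_a|-\lambda\sum_{a\in\Omega}|\mathcal B_a|=\lambda\|\mathcal B\|_1-R(h).$$

Also $|\langle\mathcal E,\mathcal A\rangle|\le\nu(h)/16$, by (7), Lemma 2.1(c) and (5). By Lemma 2.1(a) and (13), the objective increases by at least

$$\begin{aligned}
\langle\mathcal E,\mathcal A\rangle+\|\mathcal P_{T^\perp}\mathcal A\|_*+\lambda\|\mathcal B\|_1-R(h)
&\ge\langle\mathcal E,\mathcal A\rangle+\tfrac14\nu(h)-2\rho\lambda\|\mathcal B\|_1\\
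&\ge\Big(\frac14-\frac1{16}-2\rho\Big)\nu(h)\ \ge\ \frac{\nu(h)}8.
\end{aligned}$$

This is positive unless $h=0$, so $(\mathcal L_0,\mathcal S_0)$ is the unique minimizer. $\square$

## 5. Conclusion

The recovery theorem for TCPCP follows from three identities, one comparison inequality and union bounds. Because the last term of $\nu$ makes it a norm, uniqueness needs no separate argument.

The fully observed problem, which is an input to the proofs in [1] and [3], is covered by the same argument. Restrict $h$ to the subspace $\mathcal A+\mathcal B=0$, delete the Gaussian sum from (10), and omit the Gaussian estimates. The conclusion of Theorem 3.1 then holds when $Q$ is the whole space, under the same assumptions on $\mathcal L_0$ and $\Omega$ and without (4).

## Appendix A. Proof of Lemma 2.1

(a) Choose $\mathcal W$ with $\|\mathcal W\|\le1$ and $\langle\mathcal W,\mathcal P_{T^\perp}\mathcal X\rangle=\|\mathcal P_{T^\perp}\mathcal X\|_*$. The product of the two outer factors in a skinny t-SVD of $\mathcal P_{T^\perp}\mathcal X$ will do. In each Fourier slice, $\mathcal E$ and $\mathcal P_{T^\perp}\mathcal W$ are contractions with orthogonal column spaces and orthogonal row spaces. Hence $\|\mathcal E+\mathcal P_{T^\perp}\mathcal W\|\le1$, and

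$$\|\mathcal L_0+\mathcal X\|_*\ge\langle\mathcal E+\mathcal P_{T^\perp}\mathcal W,\mathcal L_0+\mathcal X\rangle=\|\mathcal L_0\|_*+\langle\mathcal E,\mathcal X\rangle+\|\mathcal P_{T^\perp}\mathcal X\|_*.$$

This remains valid when some slices of $\mathcal L_0$ have rank less than $r$.

(b) The two terms in $\mathcal P_T\mathcal X=\mathcal U*\mathcal U^**\mathcal X+(\mathcal I-\mathcal U*\mathcal U^*)*\mathcal X*\mathcal V*\mathcal V^*$ are orthogonal, so

$$\|\mathcal P_T\mathcal X\|_F^2\le\|\mathcal U^**\mathcal X\|_F^2+\|\mathcal X*\mathcal V\|_F^2.$$

By Parseval's identity, each term on the right is at most $r\|\mathcal X\|^2$. If $\mathcal X=\mathfrak e_{(i,j,k)}$, every Fourier slice is a unimodular multiple of the $(i,j)$ matrix unit. The two terms then equal $\|\mathcal U^**\mathring{\mathfrak e}_i\|_F^2$ and $\|\mathcal V^**\mathring{\mathfrak e}_j\|_F^2$, and each is at most $\theta$.

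(c) Parseval's identity gives $\|\mathcal E\|_F^2=\|\mathcal U\|_F^2=r$. The bound on $\|\mathcal E\|_\infty$ restates the last part of (2). Finally, $1\le r=\sum_i\|\mathcal U^**\mathring{\mathfrak e}_i\|_F^2\le n_1\theta$. $\square$

## Appendix B. Proof of Lemma 4.2

Let $R'$ be built from an independent copy $(x_j')$ of $(x_j)$. Fix an outcome of $(x_j)$ for which some $h\in K$ has $R(h)-\mathbb ER(h)>3t$. By Chebyshev's inequality, $R'(h)-\mathbb ER(h)\le t$ with probability at least $1/2$. Therefore

$$\mathbb P\big[\max_K(R-\mathbb ER)>3t\big]\le2\,\mathbb P\big[\max_K(R-R')>2t\big].$$

Exchanging $x_j$ and $x_j'$ preserves the joint law. So the random function $R-R'$ has the same law as

$$\sum_j\varepsilon_j|\langle x_j,\cdot\rangle|+\sum_j(-\varepsilon_j)|\langle x_j',\cdot\rangle|.$$

These two sums are identically distributed, and hence

$$\mathbb P\big[\max_K(R-R')>2t\big]\le2\,\mathbb P\Big[\max_{h\in K}\sum_j\varepsilon_j|\langle x_j,h\rangle|>t\Big].$$

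We now erase the absolute values one at a time. Condition on everything except $\varepsilon_j$. Let $v(h)=\langle x_j,h\rangle$, and let $u(h)$ be the sum of the other terms in their current form. Pointwise,

$$u+|v|=\max(u+v,\,u-v),\qquad u-|v|=\min(u+v,\,u-v).$$

Thus $\max_K(u+|v|)$ is the larger of the two numbers $\max_K(u\pm v)$, and $\max_K(u-|v|)$ is at most the smaller. Replacing $\varepsilon_j|v|$ by $\varepsilon_jv$ therefore cannot decrease the probability that the maximum exceeds $t$. $\square$

## Appendix C. Proof of Lemma 4.3

(a) For $k\ge1$ we have $(2k)!\ge2^k(k!)^2$. Also $\rho/k!\le\sigma^{2k}$, because $\sigma^{-2k}/k!\le e^{1/\sigma^2}$. Each entry $\xi$ therefore satisfies, for real $y$,

$$\mathbb Ee^{y\xi}=1+\rho\sum_{k\ge1}\frac{y^{2k}}{(2k)!}\le1+\sum_{k\ge1}\frac{(\sigma^2y^2/2)^k}{k!}=e^{\sigma^2y^2/2}.$$

Multiplying over the entries proves the claim.

(b) Chernoff's bound gives, for every fixed $\mathcal Y$ and $s>0$,

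$$\mathbb P\big[\langle\mathcal X,\mathcal Y\rangle>s\sigma\|\mathcal Y\|_F\big]\le e^{-s^2/2}.\tag{14}$$

Take $s=5\sqrt{\log N}$ and the $2D$ tensors $\mathcal Y=\pm\mathcal P\mathfrak e_a$. The bound on $\|\mathcal P\mathcal X\|_\infty$ then fails with probability at most $2N^{2-25/2}$.

For the spectral norm we use the usual net argument. By comparison of volumes, the unit sphere of $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points [15, Lemma 5.2]. Fix such nets for the unit spheres of $\mathbb C^{n_1}$ and $\mathbb C^{n_2}$. Approximating a top pair of singular vectors by net points $\mathbf u,\mathbf v$ shows that

$$\|\mathcal X\|\le2\max_{k,\mathbf u,\mathbf v}\operatorname{Re}\big(\mathbf u^*\bar X^{(k)}\mathbf v\big).$$

Each expression in the maximum equals $\langle\mathcal X,\mathcal Y\rangle$ for a real tensor with $|\mathcal Y_{ijl}|\le|u_i||v_j|$, so $\|\mathcal Y\|_F\le\sqrt{n_3}$. Since $n_3\le N\le e^{n_1}$, there are at most $n_39^{4n_1}\le e^{10n_1}$ such expressions. By (14) with $s=7\sqrt{n_1}$,

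$$\mathbb P\big[\|\mathcal X\|>14\sigma\sqrt N\big]\le e^{10n_1-49n_1/2}\le N^{-14}.$$

Finally, $2N^{-21/2}+N^{-14}\le N^{-9}$ for $N\ge2$. $\square$
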